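# A Short Proof of the Convergence of BinaryRelax

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Yin, Zhang, Lyu, Osher, Qi and Xin for BinaryRelax, an algorithm that trains neural networks with quantized weights. Each new iterate is compared with a gradient step along the line containing the old one. By the Pythagorean theorem, this puts the stationarity measure directly into the descent inequality, and one summation then yields both conclusions of the theorem. The argument needs no auxiliary sequence, no optimality condition for a subproblem, and no upper bound on the approximate orthogonality coefficients. It also gives a smaller constant.

## 1. Introduction

A neural network whose weights take only a few values is cheap to store and to evaluate. Training such a network means solving

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad x\in\mathcal Q, \tag{1.1}
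$$

where $f$ is the training loss and $\mathcal Q$ is the non-convex set of quantized weights. BinaryConnect [3] accumulates stochastic gradients in a float vector $y^k$, but evaluates them at its projection $x^k$ onto $\mathcal Q$. BinaryRelax, due to Yin et al. [11], begins with a relaxed projection and ends with BinaryConnect.

Li et al. [7] analyzed BinaryConnect for convex losses and weights on a lattice. Yin et al. [11, Theorem 4.10] treated non-convex losses when $\mathcal Q$ is a finite union of lines. Under an approximate orthogonality condition, they proved that the increments of $x^k$ vanish in mean square and that a subsequence is approximately critical. Their descent estimate was reused for blended gradient descent in [12]. Bai et al. [1] related BinaryConnect to dual averaging and studied its fixed points on $\{\pm1\}^n$, and Dockhorn et al. [4] developed this connection for general proximal quantizers. To our knowledge, the argument in [11] has remained the only proof of that theorem.

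That argument has two stages. The first compares $x^{k+1}$ with $x^k$ and obtains a descent inequality that controls only $\|x^{k+1}-x^k\|$. The second converts this control into stationarity. It introduces an auxiliary point $\tilde x^k$ and a modified projection problem, applies the optimality condition of that problem, and bounds $\|x^{k+1}-\tilde x^k\|$ using an upper bound on the orthogonality coefficients. It then moves the gradient from $x^k$ to $x^{k+1}$ and sums the descent inequality again with different weights.

In this paper, we remove the second stage. We compare $x^{k+1}$ with *the projection of $y^{k+1}$ onto the line containing $x^k$*. This adds to the descent inequality the squared component of the gradient along that line, which is the quantity that the theorem asks us to bound.

The orthogonality condition and the treatment of noise by the descent lemma and Young's inequality come from [11]. Comparison with a restricted gradient step is a classical device, as in the Cauchy point of trust-region methods [8, Chapter 4]. Restricted gradients and the Pythagorean theorem also appear in the analysis of hard thresholding [6]. Averaging with the learning rates as weights is standard for stochastic gradient descent [5]. Our contribution is to show that this comparison applies to the BinaryConnect update and suffices for the whole theorem.

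Section 2 describes the iteration, section 3 states the lemmas and the theorem, and section 4 concludes. The appendix contains the complete proof, whose only quoted ingredient is the textbook descent lemma.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\operatorname{dist}$ for the distance from a point to a set. By $\operatorname{proj}_{\mathcal Q}(y)$ we mean a point of $\mathcal Q$ nearest to $y$, with ties broken arbitrarily. The function $\chi_{\mathcal Q}$ equals $0$ on $\mathcal Q$ and $+\infty$ elsewhere, and $h=f+\chi_{\mathcal Q}$.

## 2. BinaryRelax

### 2.1. Quantization

A quantized weight vector is a scalar multiple of a vector in $\{\pm q_1,\dots,\pm q_m\}^n$, for fixed levels $q_j$. We use only the consequence that

$$
\mathcal Q=\mathcal L_1\cup\dots\cup\mathcal L_p
$$

for finitely many distinct lines $\mathcal L_i$ through the origin.

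### 2.2. Algorithm

Phase I of BinaryRelax has finitely many steps. The convergence theorem concerns Phase II, which is the BinaryConnect iteration

$$
x^k=\operatorname{proj}_{\mathcal Q}(y^k),\qquad y^{k+1}=y^k-\gamma_k\nabla f_k(x^k),\qquad k\ge0. \tag{2.1}
$$

Here $\nabla f_k(x^k)$ is a sampled gradient and the learning rates $\gamma_k>0$ are deterministic. The starting point may be fixed, or random with $\mathbb E[f(x^0)]<\infty$.

## 3. Convergence Analysis

### 3.1. Preliminaries

The standing assumptions are those of [11]. They do not require the sampled gradients to be unbiased or independent.

**Assumption 3.1.** The loss has a finite lower bound, and is normalized so that $f\ge0$.

**Assumption 3.2.** The loss is differentiable and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.3.** For every $k$, the error $e^k:=\nabla f(x^k)-\nabla f_k(x^k)$ satisfies $\mathbb E\|e^k\|^2\le\sigma^2$.

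We abbreviate

$$
g^k:=\nabla f_k(x^k),\qquad d^k:=x^{k+1}-x^k.
$$

The *approximate orthogonality coefficient* $\alpha_k$ of [11] is defined by

$$
\|y^k-x^{k+1}\|^2-\|y^k-x^k\|^2=\alpha_k\|d^k\|^2. \tag{3.1}
$$

If $d^k=0$, any value of $\alpha_k$ may be used.

**Lemma 3.4 (Step along the current line).** *Let $P$ be the orthogonal projector onto a line $\mathcal L_i$ containing $x^k$. Then*

$$
2\gamma_k\langle g^k,d^k\rangle\le-\alpha_k\|d^k\|^2-\gamma_k^2\|Pg^k\|^2.
$$

The last term is absent from the corresponding estimate in [11], and it is the source of the simplification.

**Lemma 3.5 (Descent lemma [2]).** *Under Assumption 3.2, all $x,d\in\mathbb R^n$ satisfy*

$$
f(x+d)-f(x)\le\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2.
$$

**Definition 3.6 (Subdifferential [9, 10]).** Let $x\in\mathcal Q$. A vector $u$ is a *Fréchet subgradient* of $h$ at $x$ if

$$
h(z)\ge h(x)+\langle u,z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x.
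$$

The *limiting subdifferential* $\partial h(x)$ consists of all limits of Fréchet subgradients at points $z^j\to x$ with $h(z^j)\to h(x)$.

**Lemma 3.7.** *If $x\in\mathcal L_i$ and $P$ is the orthogonal projector onto $\mathcal L_i$, then $P\nabla f(x)\in\partial h(x)$.*

### 3.2. Main results

**Theorem 3.8.** *Consider the iteration (2.1) under Assumptions 3.1–3.3. Let $\underline\alpha,\gamma>0$ be constants such that, for every $k$,*

$$
\alpha_k\ge\underline\alpha\ \text{ almost surely},\qquad \gamma_{k+1}\le\gamma_k\le\gamma<\frac{\underline\alpha}{2L}.
$$

*(i) If $\sum_k\gamma_k^2<\infty$, then $\lim_{k\to\infty}\mathbb E\|x^{k+1}-x^k\|^2=0$.*

*(ii) If $\sum_k\gamma_k=\infty$, then*

$$
\liminf_{k\to\infty}\ \mathbb E\big[\operatorname{dist}(0,\partial h(x^k))^2\big]\le\sigma^2\Big(\frac4{\underline\alpha}+2\Big).
$$

Theorem 4.10 of [11] assumes in addition that $\alpha_k\le\bar\alpha$, keeps the hypothesis $\sum_k\gamma_k^2<\infty$ in (ii), and has the bound $3\sigma^2(4\bar\alpha/\underline\alpha^2+1)$. Since $\bar\alpha\ge\underline\alpha$,

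$$
\sigma^2\Big(\frac4{\underline\alpha}+2\Big)\le3\sigma^2\Big(\frac{4\bar\alpha}{\underline\alpha^2}+1\Big),
$$

so Theorem 3.8 contains that result in full.

**Remark 3.9.** Part (ii) allows a constant learning rate. Inequality (A.2) in the proof also gives the finite-time bound

$$
\min_{0\le k\le K}\mathbb E\big[\operatorname{dist}(0,\partial h(x^k))^2\big]\le\sigma^2\Big(\frac4{\underline\alpha}+2\Big)+\frac{4\,\mathbb E[f(x^0)]}{\gamma_0+\dots+\gamma_K}.
$$

**Remark 3.10.** As in the analysis of [11], we have $x^0=\operatorname{proj}_{\mathcal Q}(y^0)$. If Phase II starts from a fixed pair not related in this way, take one step and renumber. The new $y^0$ has a finite second moment by Assumption 3.3, and $\|x^0\|\le\|y^0\|$. Since $f$ grows at most quadratically by Lemma 3.5, we get $\mathbb E[f(x^0)]<\infty$, and the theorem applies.

## 4. Concluding Remarks

The projection in BinaryConnect brings $x^{k+1}$ at least as close to $y^{k+1}$ as a gradient step along the current line would. Under approximate orthogonality, this fact gives one inequality that controls both the increments and the distance to stationarity, and the theorem of Yin et al. follows by summing it. The lower bound on $\alpha_k$ remains a hypothesis on the trajectory, as in [11]. It was pointed out in [12] that this hypothesis may fail in practice.

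## Appendix: Technical proofs

**Proof of Lemma 3.4.** The point $x^k$ is nearest to $y^k$ in $\mathcal Q$, hence also in $\mathcal L_i$. So $Py^k=x^k$ and $Py^{k+1}=x^k-\gamma_kPg^k$. Therefore

$$
\begin{aligned}
\alpha_k\|d^k\|^2+2\gamma_k\langle g^k,d^k\rangle
&=\|y^{k+1}-x^{k+1}\|^2-\|y^{k+1}-x^k\|^2\\
&\le\|y^{k+1}-Py^{k+1}\|^2-\|y^{k+1}-x^k\|^2\\
&=-\|Py^{k+1}-x^k\|^2=-\gamma_k^2\|Pg^k\|^2.
\end{aligned}
$$

The first line follows from (3.1) on substituting $y^{k+1}=y^k-\gamma_kg^k$. The second holds because $Py^{k+1}\in\mathcal Q$, and the third is the Pythagorean theorem. ∎

**Proof of Lemma 3.7.** If $x\ne0$, every $z\in\mathcal Q$ close to $x$ lies on $\mathcal L_i$, and for such $z$,

$$
h(z)-h(x)=\langle P\nabla f(x),z-x\rangle+o(\|z-x\|).
$$

Since $h=+\infty$ off $\mathcal Q$, the vector $P\nabla f(x)$ is a Fréchet subgradient at $x$. For $x=0$, pass to the limit along $\mathcal L_i\setminus\{0\}$, using the continuity of $f$ and $\nabla f$. ∎

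**Proof of Theorem 3.8.** Put

$$
s_k=\operatorname{dist}(0,\partial h(x^k)),\qquad c=\underline\alpha-2L\gamma>0,\qquad C=\frac4{\underline\alpha}+2,\qquad \Gamma_K=\sum_{k=0}^K\gamma_k.
$$

With $P$ as in Lemma 3.4, Lemma 3.7 gives $s_k^2\le\|Pg^k+Pe^k\|^2\le2\|Pg^k\|^2+2\|e^k\|^2$. Apply in turn Lemma 3.5, then Lemma 3.4 together with Young's inequality $4\langle e^k,d^k\rangle\le\frac{\underline\alpha}{\gamma_k}\|d^k\|^2+\frac{4\gamma_k}{\underline\alpha}\|e^k\|^2$, and then the bound on $s_k^2$:

$$
\begin{aligned}
4\big(f(x^{k+1})-f(x^k)\big)
&\le4\langle g^k,d^k\rangle+4\langle e^k,d^k\rangle+2L\|d^k\|^2\\
&\le-2\gamma_k\|Pg^k\|^2-\frac c{\gamma_k}\|d^k\|^2+\frac{4\gamma_k}{\underline\alpha}\|e^k\|^2\\
&\le-\gamma_ks_k^2-\frac c{\gamma_k}\|d^k\|^2+C\gamma_k\|e^k\|^2.
\end{aligned}
\tag{A.1}
$$

Sum over $k\le K$, use $f\ge0$, and take expectations:

$$
\sum_{k=0}^K\Big(\gamma_k\,\mathbb E[s_k^2]+\frac c{\gamma_k}\,\mathbb E\|d^k\|^2\Big)\le4\,\mathbb E[f(x^0)]+C\sigma^2\,\Gamma_K. \tag{A.2}
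$$

(i) Keeping only the last term on the left gives

$$
c\,\mathbb E\|d^K\|^2\le4\gamma_K\,\mathbb E[f(x^0)]+C\sigma^2\gamma_K\Gamma_K.
$$

Square summability implies $\gamma_K\to0$. By monotonicity, $\gamma_K\Gamma_K\le\gamma_K\Gamma_M+\sum_{k>M}\gamma_k^2$ whenever $K>M$. Letting $K\to\infty$ and then $M\to\infty$ shows that $\gamma_K\Gamma_K\to0$. Hence $\mathbb E\|d^K\|^2\to0$.

(ii) If the claim failed, there would be $B>C\sigma^2$ and $M$ such that $\mathbb E[s_k^2]\ge B$ for all $k>M$. The left side of (A.2) would then be at least $B(\Gamma_K-\Gamma_M)$, which exceeds the right side for large $K$ because $\Gamma_K\to\infty$. ∎
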